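# Evaluation Complexity of Mathematical Programs with Vanishing Constraints and Condition Number Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lifting turns a mathematical program with vanishing constraints into a conventional one, but stationary points of the lifted problem may violate a sign condition on the multipliers. We study the cost of reaching M-stationarity in a very favorable case: the $s$ vanishing constraints are imposed directly on the coordinates, and the Hessian of the objective function has its spectrum in $[1-\rho,1+\rho]$, $\rho\le1/2$. A weakly stationary point can then be found with accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ gradients. We prove that, for every fixed $\rho>0$ and all small $\varepsilon$, any method that accesses the objective function only through its values and derivatives needs $\varepsilon^{-c}$ evaluations in the worst case to find an $\varepsilon$-M-stationary point. Here $c>0$ is an absolute constant. The hard functions are smooth but not quadratic, and their dimension is polylogarithmic in $1/\varepsilon$. On the other hand, for $\rho\le1/(16(2+\log_2s))$, we give a method that converges globally and linearly to a strongly stationary point. Hence, the range of $\rho$ in which polynomially many evaluations in the dimension and $\log(1/\varepsilon)$ suffice ends between $\mathrm{const}/\log s$ and $(\log s)^{-1/21}$.

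**Keywords:** mathematical program with vanishing constraints, complementarity constraints, lifted problem, M-stationarity, global linear convergence, lower complexity bound.

## 1. VANISHING CONSTRAINTS WITH A WELL-CONDITIONED OBJECTIVE FUNCTION

A *mathematical program with vanishing constraints* (MPVC, see [1]) without additional constraints has the form

$$f(p)\to\min,\qquad H_i(p)\ge0,\quad G_i(p)H_i(p)\le0,\quad i=1,\dots,s.\tag{1.1}$$

Throughout, $G_i$ and $H_i$ are coordinates. That is, $p=(x,y)$, where $x=(x_1,\dots,x_s)$, $x_i=(G_i,H_i)\in\mathbb R^2$, and $y\in\mathbb R^d$ is free. For $0<\rho\le1/2$, let $\mathcal F_\rho(s,d)$ be the class of differentiable functions $f$ for which the mapping $Z(p)=p-f'(p)$ satisfies

$$\|Z(p)-Z(\tilde p)\|\le\rho\|p-\tilde p\|\quad\forall p,\tilde p,\tag{1.2}$$

and the normalization $\|Z(0)\|\le1$. For smooth $f$, condition (1.2) says that the spectrum of $f''$ lies in $[1-\rho,1+\rho]$. Thus, the gradients of $G_i$ and $H_i$ are orthonormal, and the second-order sufficient condition holds at every strongly stationary point. In the limiting case $\rho=0$, the problem splits into planar problems and is solved by one evaluation of $f'$.

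The multipliers of problem (1.1) are $\mu_i^G=-\partial f/\partial G_i$ and $\mu_i^H=\partial f/\partial H_i$. A feasible point is *weakly stationary* if $\partial f/\partial y=0$ and, for all $i$,

$$\mu_i^G\ge0,\qquad\mu_i^GG_i=0,\qquad\mu_i^HH_i=0,\qquad\mu_i^H\ge0\ \text{ if }G_i<0.\tag{1.3}$$

A weakly stationary point is *M-stationary* (see [2]) if $\mu_i^G\mu_i^H=0$ for all $i$. It is *strongly stationary* if $\mu_i^G=0$ and $\mu_i^H\ge0$ whenever $G_i=H_i=0$. Strong stationarity implies M-stationarity, and, in our setting, it is equivalent to local optimality. We call $p$ an *$\varepsilon$-M-stationary point* if it lies within distance $\varepsilon$ of an M-stationary point for an objective function $f+\langle e,\cdot\rangle$ with $\|e\|\le\varepsilon$.

Izmailov and Pogosyan [3] lifted the MPVC to a problem with conventional constraints and obtained a method with global convergence and a superlinear local rate. The stationary points of their lifted problem can violate the last condition in (1.3), and they remarked that more should not be expected from lifting. Methods with stronger limit properties are available (see [4–6]). This leads to a quantitative question. Can some reformulation or method deliver M-stationarity at a uniform global linear rate, at least when the data are almost perfectly conditioned?

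By a *method*, we mean a possibly randomized procedure that chooses points adaptively, receives the value of $f$ and its derivatives of all orders at each of them, and finally returns a point. Only these *evaluations* are counted. In particular, a method may build any lifted problem and solve any subproblems exactly.

The answer is negative for every fixed $\rho>0$. Theorem 2 shows that, for small $\varepsilon$, finding an $\varepsilon$-M-stationary point takes $\varepsilon^{-c}$ evaluations in the worst case, where $c$ does not depend on $\rho$. Theorem 1 shows that the answer becomes positive when $\rho$ is at most a small multiple of $1/\log s$.

The known lower bounds for stationary points [7, 8] and the hardness results [9–11] concern nonconvex objective functions on convex sets. They say nothing about strongly convex objective functions, and we know of no earlier evaluation lower bound for (1.1) that exceeds the bounds for convex problems. Our construction uses mappings whose fixed points are hard to find [12, 13], a martingale estimate in the spirit of [14], and the extension theorem of [15, 16].

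Below, $t_+=\max\{t,0\}$, and $c$, $C$ denote positive absolute constants that may change from line to line.

## 2. BRANCHES OF THE FEASIBLE SET

The constraints on $x_i$ mean that $x_i\in D_0\cup D_1$, where $D_0=\mathbb R\times\{0\}$ and $D_1=\mathbb R_-\times\mathbb R_+$. The projections of $z=(z^0,z^1)\in\mathbb R^2$ onto these convex cones are $P_0z=(z^0,0)$ and $P_1z=(\min\{z^0,0\},z^1_+)$. Therefore,

$$\|P_1z-P_0z\|^2=(z^0_+)^2+(z^1_+)^2,\qquad\|P_1z\|^2-\|P_0z\|^2=(z^1_+)^2-(z^0_+)^2.\tag{2.1}$$

For $\sigma\in\{0,1\}^s$, let $\Pi_\sigma$ be the projection onto the *branch* $D_{\sigma_1}\times\dots\times D_{\sigma_s}\times\mathbb R^d$. The minimizer $p(\sigma)$ of $f$ on this branch is the unique fixed point of the contraction $\Pi_\sigma\circ Z$. The part of $Z(p)$ corresponding to $x_i$ is denoted by

$$z_i=(z_i^0,z_i^1)=(G_i+\mu_i^G,\ H_i-\mu_i^H).$$

At $p(\sigma)$, the multipliers are

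$$(\mu_i^G,\mu_i^H)=(0,-z_i^1)\ \text{ if }\sigma_i=0,\qquad(\mu_i^G,\mu_i^H)=((z_i^0)_+,(-z_i^1)_+)\ \text{ if }\sigma_i=1.\tag{2.2}$$

Hence, $p(1,\dots,1)$ is weakly stationary. The point $p(0,\dots,0)$ meets all the requirements of M-stationarity, except possibly the sign condition lost in [3]. Either point is found with accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps of the contraction. The difficulty lies in meeting all the requirements at once.

**Proposition 1.** *Let (1.2) hold with $\rho\le1/2$.*

(1) *If, at $p(\sigma)$, the inequality $z_i^{1-\sigma_i}>0$ implies $z_i^{\sigma_i}>0$ for each $i$, then $p(\sigma)$ is strongly stationary.*

(2) *If $p$ is $\varepsilon$-M-stationary, then there is $\sigma$ such that $\|p-p(\sigma)\|\le3\varepsilon$ and, at $p(\sigma)$, no index satisfies both $z_i^{\sigma_i}<-2\varepsilon$ and $z_i^{1-\sigma_i}>2\varepsilon$.*

**Proof.** We use (2.2). If $\sigma_i=0$, then $\mu_i^G=0$, and $\mu_i^H<0$ implies $G_i=z_i^0>0$. If $\sigma_i=1$, then both multipliers are nonnegative, and $\mu_i^G>0$ implies $H_i>0$. This gives (1).

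For (2), first let $\varepsilon=0$. Put $\sigma_i=1$ if $H_i>0$ or $\mu_i^G>0$, and put $\sigma_i=0$ otherwise. In the former case, $G_i\le0$ and $\mu_i^H=0$, so $x_i=P_1z_i$ and $z_i^1\ge0$. In the latter case, $x_i=P_0z_i$, and $z_i^0<0$ implies $z_i^1\le0$ by (1.3). Thus, $p=p(\sigma)$ and the assertion holds.

For $\varepsilon>0$, apply this argument to the M-stationary point $\tilde p$ for $f+\langle e,\cdot\rangle$. Then $\tilde p=\Pi_\sigma(Z(\tilde p)-e)$. It follows that $\|\tilde p-p(\sigma)\|\le2\varepsilon$ and $\|Z(\tilde p)-e-Z(p(\sigma))\|\le2\varepsilon$. This completes the proof.

Complementarity constraints correspond to $D_0=\mathbb R_+\times\{0\}$ and $D_1=\{0\}\times\mathbb R_+$, for which (2.1) holds as well. At a biactive index, their multipliers are $-z_i^0$ and $-z_i^1$. Strong stationarity requires both to be nonnegative, while M-stationarity requires that both be positive or one be zero. Proposition 1 remains true: in (2), choose $\sigma_i$ at a biactive index so that $z_i^{\sigma_i}=0$ whenever this is possible. No other properties of the two convex cones are used in the proofs of Theorems 1 and 2, so both theorems also hold for complementarity constraints.

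## 3. A GLOBALLY LINEARLY CONVERGENT METHOD

The following method switches a branch before it becomes invalid and gradually reduces the safety margin. Put $\ell=2+\log_2s$ and

$$\varphi_k(t)=\frac1\ell\sum_{j=k}^\infty\min\{(t-2^{-j}s^{-1/2})_+,\ 2^{-j}\},\qquad k=0,1,\dots$$

The $j$th term has slope one where $s^{-1/2}<2^jt<1+s^{-1/2}$, and it is constant on either side of this interval. For a given $t$, at most $1+\log_2(1+\sqrt s)\le\ell$ indices satisfy these inequalities. Hence, $\varphi_k$ is 1-Lipschitz and $0\le\varphi_k(t)\le t_+$.

**Algorithm 1**

*Preliminary step.* Take $p^0=0$, $k=0$, and any $\sigma\in\{0,1\}^s$.

*Switching step.* Compute $Z(p^k)$. For each $i$ with $(z_i^{\sigma_i})_+<\varphi_k(z_i^{1-\sigma_i})$, replace $\sigma_i$ by $1-\sigma_i$.

*Projection step.* Put $p^{k+1}=\Pi_\sigma Z(p^k)$, increase $k$ by one, and return to the switching step.

**Theorem 1.** *Let $f\in\mathcal F_\rho(s,d)$ with $\rho\le1/(16(2+\log_2s))$. Then Algorithm 1 converges to a strongly stationary point $\bar p$ of (1.1), and $\|p^k-\bar p\|\le10\cdot2^{-k}$ for all $k$.*

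**Proof.** An index is switched only if $z_i^{1-\sigma_i}>(z_i^{\sigma_i})_+$. Consequently, after the $k$th switching step,

$$(z_i^{\sigma_i})_+\ge\varphi_k(z_i^{1-\sigma_i}),\qquad i=1,\dots,s.\tag{3.1}$$

We show by induction that $\|p^{k+1}-p^k\|\le5\cdot2^{-k}$. This is clear for $k=0$. For $k\ge1$, put $\Delta=Z(p^k)-Z(p^{k-1})$. The induction hypothesis gives $\ell\|\Delta\|\le\frac58\,2^{-k}$.

Suppose that $i$ is switched at step $k$, and let $t>0$ be the value of $z_i^{1-\sigma_i}$ just before the switch. Inequality (3.1) at step $k-1$ and the switching test give $\varphi_{k-1}(t)-2\|\Delta_i\|<\varphi_k(t)$, that is,

$$\min\{(t-2^{1-k}s^{-1/2})_+,\ 2^{1-k}\}<2\ell\|\Delta_i\|.$$

The right-hand side is less than $2^{1-k}$, so $t\le2^{1-k}s^{-1/2}+2\ell\|\Delta_i\|$. By (2.1), the switch changes the projection of $z_i$ by at most $\sqrt2\,t$. Since $\ell\ge2$, we obtain

$$\|p^{k+1}-p^k\|\le\|\Delta\|+\sqrt2\,(2^{1-k}+2\ell\|\Delta\|)\le\Big(\frac5{16}+\frac{13\sqrt2}4\Big)2^{-k}<5\cdot2^{-k}.$$

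This proves convergence at the stated rate.

Take $\sigma$ that occurs in infinitely many projection steps. Then $\bar p=p(\sigma)$. Suppose that $z_i^{1-\sigma_i}>0$ at $\bar p$. For large $k$ in this subsequence, the right-hand side of (3.1) equals $2^{1-k}/\ell$, whereas $\|Z(p^k)-Z(\bar p)\|\le\frac58\,2^{-k}/\ell$. Thus, $z_i^{\sigma_i}>0$ at $\bar p$, and Proposition 1 applies. This completes the proof.

## 4. TWO FUNCTIONS WITH HIDDEN PARAMETERS

The lower bound is assembled from three parts. The first is a mapping $\Phi$ whose approximate fixed points are hard to find. The second is a nonconvex function $V$ whose approximate stationary points are hard to find. The third, built in Section 5, is an almost perfectly conditioned block of constraints that does not depend on the hidden parameters. It forces every M-stationary point to solve one of the first two problems.

Let $m$ be even, let $n\ge3$, and put $T=2^n$. In $\mathbb R^m$, we also use the normalized inner product $(q,\tilde q)=\langle q,\tilde q\rangle/m$ and its norm $|q|$. In this section, norms of derivatives refer to $|\cdot|$. For $a<b$, fix a $C^\infty$ function $\psi_{a,b}$ that equals 1 on $(-\infty,a]$, equals 0 on $[b,\infty)$, and has a negative derivative on $(a,b)$.

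We begin with $\Phi$. It is a smooth variant of the path constructions in [12, 13] (see also [17]). We give the details because bounds on second derivatives are needed.

Put $\beta=10^{-5}$ and $\delta=\beta/8$. Let $a_0,\dots,a_T\in\{-1,1\}^m$ have zero coordinate sums and satisfy

$$|(a_j,a_k)|\le\beta^2/32,\qquad j\ne k.\tag{4.1}$$

Put $a_k=0$ for $k>T$. For $q\in\mathbb R^m$, define

$$\xi_k=2(a_k,q),\qquad\theta_k=\xi_k(1-\psi_{\beta,2\beta}(\xi_k))\ge0,\qquad\omega=\Big(1-\sum_k\theta_k\Big)^2+\sum_{k\ge j+2}\theta_j\theta_k.$$

We call $q$ *terminal* if $\xi_k>\beta$ for some $k\ge T-2$.

Suppose that $\omega<1/100$. Then $\sum\theta_k>0.9$ and $(\sum\theta_k)^2\le3(\max\theta_k)\sum\theta_k+2\omega$, so $\max\theta_k>1/4$. Moreover, any two indices with $\theta_k\ge1/8$ are adjacent. Hence, the number

$$t=\frac{\sum_kk\,(1-\psi_{1/8,1/4}(\theta_k))}{\sum_k(1-\psi_{1/8,1/4}(\theta_k))}$$

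is well defined, and

$$\theta_k>1/4\quad\text{for some }k\text{ with }|k-t|\le1/2.\tag{4.2}$$

Let $\mathbf e_0,\mathbf e_1,\dots$ be the unit sequences, and let $\Gamma$ be the polygonal line through them in this order. Parametrize it by $\gamma(r)=\mathbf e_0$ for $r\le0$ and

$$\gamma(k+r)=\psi_{0,1}(r)\mathbf e_k+(1-\psi_{0,1}(r))\mathbf e_{k+1},\qquad0\le r\le1,\quad k=0,1,\dots$$

With $\psi_1=\psi_{1/400,1/200}(\omega)$ and $\psi_2=\psi_{1/800,1/400}(\omega)$, put

$$F=\psi_1\gamma(t-2+4\psi_2)+(1-\psi_1)\mathbf e_0,\qquad\Phi(q)=\frac12\sum_kF_ka_k,$$

where $F=\mathbf e_0$ if $\omega\ge1/200$. The mapping $\Phi$ is of class $C^\infty$ and takes values in

$$K_0=\Big\{\pi\in[-1/2,1/2]^m\ \Big|\ \sum_j\pi_j=0\Big\}.$$

**Lemma 1.** (1) *The first two derivatives of $\Phi$ are bounded by $C$ for $|q|\le2$.*

(2) *If $\theta_k=0$ for all $k>j$, then $F_k=0$ for all $k>j+2$.*

(3) *If $q$ is not terminal, then $\|q-\Phi(q)\|_1>2\delta m$.*

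**Proof.** Let $|q|\le2$, and let exactly $l$ indices satisfy $\xi_k\ge\beta$. Summing over them and using (4.1), we get $l\beta/2\le2(l+l^2\beta^2/32)^{1/2}$. Thus, $l\le32/\beta^2$. Near $q$, the mapping $\Phi$ is therefore a combination of boundedly many $a_k$. Its coefficients are functions, with bounded derivatives, of boundedly many linear forms $\xi_k$. This gives (1). Assertion (2) holds because $t\le j$ whenever $t$ is defined.

Suppose that (3) fails. By (2), $F_k=0$ for $k>T$. Hence, $|\xi_k-F_k|\le4\delta+\beta^2/32\le\beta$ for all $k$. It follows that

$$F_k=0\ \Longrightarrow\ \theta_k=0,\tag{4.3}$$

and that $|\theta_k-F_k|\le3\beta$ for the remaining indices, of which there are at most three. Thus, $\|\theta-F\|_1\le9\beta$.

If $F\in\Gamma$, this estimate gives $\omega\le20\beta<1/800$, so $F=\gamma(t+2)$. If $F\notin\Gamma$, then $0<\psi_1<1$ and $\psi_2=0$. In that case, $F$ is a convex combination of $\mathbf e_0$ and $\gamma(t-2)$, and $t>3$, since the segment $[\mathbf e_0,\mathbf e_1]$ lies in $\Gamma$. In both cases, $F_k=0$ for $|k-t|\le1/2$, which contradicts (4.2) and (4.3). This completes the proof.

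We now define $V$. Its weights decrease geometrically, as in hardness proofs for approximate local search (cf. [18]). Its argument $Y=(Y^0,\dots,Y^{2n-1})$ consists of $2n$ vectors in $\mathbb R^m$.

Let $w$ range over the nonempty binary words of length at most $n$. If $w$ has length $l$ and last letter $\tau$, put $k(w)=2(l-1)+\tau$. Given vectors $b_w\in\{1/4,3/4\}^m$, define

$$r_w=|Y^{k(w)}-b_w|^2,\qquad\chi_w=\psi_{1/300,1/200}(r_w).$$

Starting from $O_\varnothing=1$ for the empty word, define recursively

$$A_{w0}=O_w,\qquad A_{w1}=O_w\chi_{w0},\qquad O_w=A_w(1-\chi_w)\quad(w\ne\varnothing).$$

Put $B_w=\chi_{w0}\chi_{w1}$ for words of length less than $n$, including the empty word, and $B_w=1$ for words of length $n$. For $0<\lambda\le1/2$, let

$$V(Y)=-\sum_{w\ne\varnothing}\lambda^{2k(w)}\big(A_w\psi_{0,1/100}(r_w)+\lambda^8O_wB_w\psi_{0,5}(r_w)\big).\tag{4.4}$$

The first term creates a narrow well around $b_w$. The second attracts $Y^{k(w)}$ to this well, but only after $b_{w0}$ and $b_{w1}$ have been found.

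Number the nonempty words from 1 so that every word comes after all its proper extensions, and all words beginning with $w0$ precede those beginning with $w1$. We call the number of a word its *rank*. The one-letter word $1$ has the largest rank, $2T-2$. Let $\nabla_kV$ be the gradient in $Y^k$ with respect to $(\cdot,\cdot)$.

**Lemma 2.** *There are absolute constants $\lambda$ and $c_1>0$ with the following properties.*

(1) *We have $|\nabla_kV|\le C\lambda^{2k}$, and the block $(k,l)$ of $V''$ has norm at most $C\lambda^{2\max\{k,l\}}$.*

(2) *Suppose that, for all $k$ and all $b\in\{1/4,3/4\}^m$,*

$$|Y^k-b|\le2,\qquad(\nabla_kV(Y),Y^k-b)\le c_1\lambda^{2k}.\tag{4.5}$$

*Then $r_1\le1/300$.*

(3) *If $\chi_w$ and $\psi_{0,1/100}(r_w)$ are replaced by zero for all words of rank at least $j$, then (4.4) does not depend on the vectors $b_w$ of rank greater than $j$.*

**Proof.** Group the words by $k(w)$ and write $V=-\sum_k\lambda^{2k}(V_k+\lambda^8\tilde V_k)$. Here, $V_k$ depends on $Y^0,\dots,Y^k$, and $\tilde V_k$ depends on the vectors $Y^l$ with $l\le k+3$.

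Each summand of $V_k$ or $\tilde V_k$ is a product of factors with values in $[0,1]$, with at most one factor for each $Y^l$. Every factor has bounded first and second derivatives. Sum over the letters of $w$ from the last to the first. After a prefix $w'$, the two possible letters carry the factors $1-\chi_{w'0}$ and $\chi_{w'0}$, which add up to one. Thus, $V_k$ and $\tilde V_k$ are at most one. Differentiating in at most two of the vectors $Y^l$ affects at most two stages of this summation, each by a bounded factor. All first and second partial derivatives of $V_k$ and $\tilde V_k$ are therefore bounded by $C$, independently of $\lambda$. Summing the weights gives (1).

To prove (2), observe that $O_{w0}+O_{w1}\le O_w$, whence $\sum_{k(w)=k}A_w\le1$. Also, $A_w$ depends only on the vectors $Y^l$ with $l<k(w)$. Let $A_w=1$ and $k=k(w)$. Then $A_{w'}=0$ for all other words with $k(w')=k$, and

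$$(\nabla_kV,Y^k-b_w)\ge\lambda^{2k}\big(2r_w|\psi'_{0,1/100}(r_w)|-C\lambda^2\big).$$

For sufficiently small $\lambda$ and $c_1$, it follows from (4.5) that

$$A_w=1\ \Longrightarrow\ r_w\notin[1/300,1/200].\tag{4.6}$$

Fix such a $\lambda$. If $O_w=1$ and $w$ has length less than $n$, then (4.6) shows that one of $O_{w0}$, $O_{w1}$, and $B_w$ equals one. Starting from the empty word, we thus reach a word $w$ with $O_w=B_w=1$.

Suppose that $w\ne\varnothing$, and put $k=k(w)$. Then $A_w=1$ and $1/200<r_w\le4$, so $\chi_w$ vanishes near $Y$. Every product in (4.4) that involves $Y^k$ does so through a single $r_{w'}$ with $k(w')=k$, and it contains the factor $A_{w'}$. Hence, only $w'=w$ contributes to $\nabla_kV$, and

$$(\nabla_kV,Y^k-b_w)\ge2\lambda^{2k+8}r_w|\psi'_{0,5}(r_w)|.$$

This contradicts (4.5) if $c_1$ is small enough. Therefore, $B_\varnothing=1$, which gives $r_1\le1/300$.

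Finally, the word immediately preceding $w$ is $w1$ if $w$ has length less than $n$. It is $w'0$ if $w=w'10\dots0$ has length $n$, where the final string of zeros may be empty. In both cases, $O_wB_w$ contains the factor $\chi$ of the preceding word, and (3) follows. This completes the proof.

## 5. A BLOCK OF VANISHING CONSTRAINTS

In this section, $\rho$ is less than a sufficiently small absolute constant. Put

$$\eta=\rho^2,\qquad L=\lceil(2/\delta)^4\rho^{-20}\rceil,\qquad\alpha=\rho\eta L^{-3/4},\qquad N=m^L,\qquad R=\rho\sqrt N.$$

Then

$$\rho^2\alpha\delta L\ge2.\tag{5.1}$$

The block has $N$ vanishing constraints, indexed by the leaves $i$ of the complete $m$-ary tree of depth $L$. An inner vertex $\nu$ has children $\nu j$, $j=1,\dots,m$. Let $n_\nu$ be the number of leaves under each of these children.

Given $\sigma\in\{0,1\}^N$ and $\tau\in\{0,1\}$, let $M_\nu^\tau$ be the fraction of leaves under $\nu$ with $\sigma_i=\tau$. Put $M=N^{-1}\sum_i\sigma_i$. For an inner vertex, define

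$$U_\nu^\tau=4L\,(M_{\nu j}^\tau-M_\nu^\tau)_{j=1}^m.$$

This vector has zero sum. Let $q_\nu^\tau=q_\nu^\tau(\sigma)$ be its Euclidean projection onto

$$K=\Big\{q\in[-1,1]^m\ \Big|\ \sum_jq_j\le0\Big\}.$$

The projection $q$ of any $U\in\mathbb R^m$ onto $K$ is obtained by truncating the numbers $U_j-\vartheta$ to $[-1,1]$, where $\vartheta\ge0$ and $\vartheta\sum q_j=0$.

The next estimate is the reason why $\rho$ can be arbitrarily small. Orthogonality alone gives it with $L^2$ in place of $L^{3/2}$, which would force a value of $\alpha$ incompatible with (5.1). The improvement uses the fact that $\sigma$ takes only two values.

**Lemma 3.** *If $\sigma$ and $\tilde\sigma$ differ on a set $J$ of leaves, then*

$$\sum_\nu n_\nu\|q_\nu^\tau(\sigma)-q_\nu^\tau(\tilde\sigma)\|^2\le CL^{3/2}\,\#J.$$

**Proof.** We first check that the projection onto $K$ is 2-Lipschitz in $\|\cdot\|_1$. Let $q,\tilde q$ be the projections of $U,\tilde U$, with shifts $\vartheta\le\tilde\vartheta$. The case of equal shifts is clear. Otherwise, $\sum\tilde q_j=0\ge\sum q_j$. Let $\hat q$ be the truncation of $\tilde U-\vartheta$. Then $\hat q\ge\tilde q$, and

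$$\|\hat q-\tilde q\|_1=\sum_j\hat q_j\le\|\hat q-q\|_1\le\|U-\tilde U\|_1.$$

The claim follows from the triangle inequality.

By passing through $\min\{\sigma,\tilde\sigma\}$, we may assume that $\sigma\le\tilde\sigma$. Let $t_\nu$ be the fraction of leaves under $\nu$ that belong to $J$. The increment of $U_\nu^\tau$ is then $\pm4L(t_{\nu j}-t_\nu)_j$. Put $\varsigma=L^{-1/2}$.

At each depth, the vertices with $t_\nu>\varsigma/2$ have at most $2\#J/\varsigma$ leaves under them. Their total contribution to the sum is therefore at most $8L^{3/2}\#J$.

If $t_\nu\le\varsigma/2$, write $t_{\nu j}-t_\nu=g_j+\tilde g_j$, where $\tilde g_j=(t_{\nu j}-\varsigma)_+$. Apply nonexpansiveness of the projection to the part $g$. Apply the $\|\cdot\|_1$ estimate and the boundedness of $K$ to the part $\tilde g$. For the increment $\Delta q$ of $q_\nu^\tau$, this gives

$$\|\Delta q\|^2\le32L^2\|g\|^2+32L\|\tilde g\|_1\le32L^2\sum_j(g_j^2+\varsigma\tilde g_j).$$

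The function $\phi(t)=t^2-(t-\varsigma)_+^2$ is convex and nonnegative. Since $g_j\ge\varsigma/2$ whenever $\tilde g_j>0$, we have

$$\phi(t_{\nu j})-\phi(t_\nu)-\phi'(t_\nu)(t_{\nu j}-t_\nu)=g_j^2+2g_j\tilde g_j\ge g_j^2+\varsigma\tilde g_j.$$

The linear terms cancel on summing over $j$. By convexity, the quantities $n_\nu\sum_j(\phi(t_{\nu j})-\phi(t_\nu))$ are nonnegative for all inner vertices. Their sum telescopes to at most $\phi(1)\#J\le2\varsigma\#J$. Thus, the vertices with $t_\nu\le\varsigma/2$ contribute at most $64L^{3/2}\#J$. This completes the proof.

The variables of the block are $p=(x,y,u,v)$. Here, $x\in(\mathbb R^2)^N$ is subject to the vanishing constraints. The free variables are $y\in\mathbb R$ and the vectors $u_\nu^\tau,v_\nu^\tau\in\mathbb R^m$, indexed by the inner vertices and $\tau\in\{0,1\}$.

A *state* is a triple $(\sigma,y,\pi)$, where $\pi=(\pi_\nu^\tau)$ and $\pi_\nu^\tau\in K_0$. For each state and each leaf $i$, define

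$$E_i^\tau=\rho^2\alpha\sum_{(\nu,\nu j)}\Big((q_\nu^\tau)_j-\frac1m\sum_l(q_\nu^\tau)_l-(\pi_\nu^\tau)_j\Big),\qquad E_i=\max\{E_i^0,E_i^1\},\tag{5.2}$$

where the outer sum runs over the $L$ edges of the path from the root to $i$. Further, put

$$\varkappa=\frac RN(y-RM),\qquad h_i=\max\Big\{1-E_i,\ \eta-\frac{|\varkappa|}\eta\Big\},\qquad\zeta_i=\sqrt{(h_i)_+^2+2|\varkappa|},$$

$$z_i=(h_i,\zeta_i)\ \text{ if }\varkappa\ge0,\qquad z_i=(\zeta_i,h_i)\ \text{ if }\varkappa\le0.$$

The two formulas agree at $\varkappa=0$. If $|\varkappa|\le\eta^2/2$, then $h_i\ge\eta/2$. Together with (2.1), this gives

$$\zeta_i\ge\eta/2,\qquad\tfrac12\|P_1z_i\|^2-\tfrac12\|P_0z_i\|^2=\varkappa.\tag{5.3}$$

The *point of the state* is $p=(x,y,u,v)$ with

$$x_i=P_{\sigma_i}z_i,\qquad u_\nu^\tau=\alpha\sqrt{n_\nu}\,q_\nu^\tau,\qquad v_\nu^\tau=\rho\alpha\sqrt{n_\nu}\,\pi_\nu^\tau.\tag{5.4}$$

**Proposition 2.** *There is a differentiable function $\Psi$, depending only on $m$ and $\rho$, such that $p\mapsto p-\Psi'(p)$ is $C\rho$-Lipschitz and, at the point of every state,*

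$$p-\Psi'(p)=(z,\ RM,\ u,\ 0).\tag{5.5}$$

**Proof.** We use the following consequence of the Wells–Le Gruyer extension theorem [15, 16]. Let numbers $g$ and vectors $Z$ be assigned to the points of a subset of a Euclidean space. For two of these points, let $\Delta$ denote increments and let a bar denote averages. If

$$\|\Delta Z\|\le\Lambda\|\Delta p\|,\qquad|\Delta g+\langle\bar Z,\Delta p\rangle|\le\Lambda\|\Delta p\|^2\tag{5.6}$$

for all pairs, then $g$ extends to the whole space with a $5\Lambda$-Lipschitz gradient that equals $-Z$ on the subset.

For each state, let $Z$ be the right-hand side of (5.5), and let

$$g=\tfrac12R^2M^2-RMy-\tfrac12\|x\|^2-\tfrac12\|u\|^2.$$

We verify (5.6) with $\Lambda=C\rho$ for any two states. This also shows that $g$ and $Z$ are determined by the point of the state. We can then take $\Psi=\frac12\|p\|^2+g$.

As vectors in $\mathbb R^N$, the contributions of different vertices $\nu$ to (5.2) are orthogonal. Indeed, each is supported under $\nu$, is constant under every child, and has zero sum. Hence,

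$$\|E^\tau\|^2\le\tfrac94\rho^4\alpha^2LN,\qquad\|\Delta E^\tau\|\le\rho^2\|\Delta u\|+\rho\|\Delta v\|.\tag{5.7}$$

Let $I=\{i\mid E_i>1/2\}$ for the first state. By (5.7), $\#I\le18\rho^4\alpha^2LN\le\eta^2N$. For $i\notin I$, we have $\zeta_i\ge1/2$.

Let $J$ be the set on which the two vectors $\sigma$ differ, and put $X=\|\Delta x\|+\|\Delta z\|$. For $i\in J$, formula (2.1) gives

$$\zeta_i\le\|P_1z_i-P_0z_i\|\le\|\Delta x_i\|+\|\Delta z_i\|.$$

Therefore, $\#J\le4X^2/\eta^2$ and $\#(J\setminus I)\le4X^2$. It follows that

$$\#J\le\min\{4X^2,N\}+\min\{4X^2/\eta^2,\eta^2N\}\le4X\sqrt N.$$

These estimates and Lemma 3 yield

$$R|\Delta M|\le4\rho X,\qquad\|\Delta u\|^2\le C\alpha^2L^{3/2}\#J\le C\rho^2X^2.\tag{5.8}$$

The vector $z_i$ is $\sqrt2$-Lipschitz in $E_i$. It is $(4/\eta)$-Lipschitz in $\varkappa$, and this constant improves to 2 when $E_i\le1/2$. Changing first $\varkappa$ and then $E$, we obtain

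$$\|\Delta z\|\le C\sqrt N\,|\Delta\varkappa|+\sqrt2\,\|\Delta E\|\le C\rho\,(|\Delta y|+X+\|\Delta v\|).$$

For small $\rho$, the term $\|\Delta z\|$ in $X$ can be moved to the left-hand side. Together with (5.8), this gives the first inequality in (5.6).

For the second inequality, split $\Delta g+\langle\bar Z,\Delta p\rangle$ into three parts. The terms involving $u$ cancel. The terms involving $y$ and $M$ add up to

$$-R(\bar y-R\bar M)\Delta M=-N\bar\varkappa\,\Delta M.\tag{5.9}$$

Since $\langle z_i,x_i\rangle=\|x_i\|^2$, the terms involving $x_i$ equal

$$\langle\bar z_i,\Delta x_i\rangle-\tfrac12\Delta\|x_i\|^2=\tfrac12\Delta\|x_i\|^2-\langle\bar x_i,\Delta z_i\rangle.\tag{5.10}$$

Mark the second state by a tilde, and put $Q=\frac12\|P_{\sigma_i}\cdot\|^2$ and $\tilde Q=\frac12\|P_{\tilde\sigma_i}\cdot\|^2$. Then

$$\tfrac12\Delta\|x_i\|^2=\frac{(\tilde Q-Q)(z_i)+(\tilde Q-Q)(\tilde z_i)}2+\frac{Q(\tilde z_i)-Q(z_i)}2+\frac{\tilde Q(\tilde z_i)-\tilde Q(z_i)}2.$$

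By (5.3), the first fraction is $\bar\varkappa\,\Delta\sigma_i$. The gradients of $Q$ and $\tilde Q$ are the corresponding projections, so the sum of the other two fractions differs from $\langle\bar x_i,\Delta z_i\rangle$ by at most $\frac12\|\Delta z_i\|^2$. Summing (5.10) over $i$ and adding (5.9), we get

$$|\Delta g+\langle\bar Z,\Delta p\rangle|\le\tfrac12\|\Delta z\|^2\le C\rho^2\|\Delta p\|^2.$$

This completes the proof.

**Proposition 3.** *Consider a state in which no $q_\nu^\tau$ is terminal and $\pi_\nu^\tau=\Phi(q_\nu^\tau)$ for all $\nu,\tau$. Suppose that no leaf satisfies both $z_i^{\sigma_i}\le-\eta$ and $z_i^{1-\sigma_i}\ge\eta$. Then $Y=y/R$ satisfies*

$$(Y-M)(b-Y)\le2\rho^2|b-Y|,\qquad b\in\{1/4,3/4\}.\tag{5.11}$$

**Proof.** Fix $\nu,\tau$ and omit them from the notation. We claim that there is $j$ with

$$q_j-\pi_j\ge\delta,\qquad U_j\ge-1/2.\tag{5.12}$$

If $\sum q_j=0$, then $q-\pi$ has zero sum, and the first inequality follows from assertion (3) of Lemma 1. If $\sum q_j<0$, then $\vartheta=0$. Since $\sum U_j=0$, some $U_j$ exceeds one, and then $q_j-\pi_j\ge1/2$. In either case, $q_j>-1/2$, so $U_j\ge q_j$. The claim follows.

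Inequality (5.11) is clear if $|Y-M|<2\rho^2$. Otherwise, $|\varkappa|=\rho^2|Y-M|\ge2\eta^2$. Put $\tau=0$ if $\varkappa>0$ and $\tau=1$ if $\varkappa<0$. Then $z_i^\tau=h_i$ and $z_i^{1-\tau}=\zeta_i\ge2\eta$ for all $i$.

Suppose that at least a quarter of the leaves have $\sigma_i=\tau$. Descend from the root, always choosing a child that satisfies (5.12). At each step, $M_\nu^\tau$ decreases by at most $1/(8L)$. It thus remains positive, and we reach a leaf with $\sigma_i=\tau$. Every term of the outer sum in (5.2) is at least $\delta$ along this path. By (5.1), $E_i\ge2$, so $h_i\le-\eta$. This contradicts the hypothesis.

Hence, either $Y>M>3/4$ or $Y<M<1/4$. In both cases, the left-hand side of (5.11) is negative. This completes the proof.

## 6. THE LOWER BOUND

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\rho\le1/2$, let $m\ge C\rho^{-21}$ be an even integer, and put $\varepsilon=\exp(-Cm)$. Then there exist $s,d\le m^{C\rho^{-20}}$ and a probability distribution on a finite set of $C^\infty$ functions in $\mathcal F_\rho(s,d)$ such that every method making at most $\exp(cm)$ evaluations returns an $\varepsilon$-M-stationary point of (1.1) with probability at most $\exp(-cm)$.*

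**Proof.** It suffices to treat small $\rho$ and to obtain (1.2) with $C\rho$ in place of $\rho$. The statement then follows on dividing $\rho$ by an absolute constant.

*Step 1: the hidden parameters.* Choose independently $a_k=(\hat a_k,-\hat a_k)$, with $\hat a_k$ uniform in $\{-1,1\}^{m/2}$, and $b_w$ uniform in $\{1/4,3/4\}^m$. Fix $q$ with $|q|\le2$ and any $\hat Y\in\mathbb R^m$. By Hoeffding's inequality, each of the events

$$|(a_j,a_k)|>\beta^2/32\ \ (j\ne k),\qquad2(a_k,q)\ge\beta/2,\qquad|\hat Y-b_w|^2\le1/100\tag{6.1}$$

has probability at most $2\exp(-c_2m)$, where $c_2\in(0,1)$ is absolute. For the last event, note that each coordinate of $\hat Y-b_w$ has modulus at least $1/4$ with probability at least $1/2$.

Put $n=\lfloor c_2m/10\rfloor$ and $T=2^n$. Then (4.1) holds with probability at least $1/2$. The required distribution is obtained by conditioning on (4.1), which is assumed in Steps 2–4. The lower bound on $m$ ensures that $m^{L+3}\le T$.

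*Step 2: the objective function.* For $q,\pi\in\mathbb R^m$, put

$$\Omega(q,\pi)=\psi_{1,2}(|q|^2)\,\psi_{1,2}(\rho^2|\pi|^2)\,\big(\tfrac12|\Phi(q)|^2-(\pi,\Phi(q))\big).$$

On the variables of a block, define

$$W(u,v)=\sum_{\nu,\tau}\rho^2\alpha^2n_\nu m\ \Omega\Big(\frac{u_\nu^\tau}{\alpha\sqrt{n_\nu}},\ \frac{v_\nu^\tau}{\rho\alpha\sqrt{n_\nu}}\Big).$$

By Lemma 1, the blocks $qq$, $q\pi$, and $\pi\pi$ of $\Omega''$ have normalized norms at most $C/\rho$, $C$, and $C\rho$, respectively. Hence, $\|W''\|\le C\rho$.

Take $2nm$ blocks with variables $p^{k,j}$, where $k=0,\dots,2n-1$ and $j=1,\dots,m$. Let $y^{k,j}$ be the scalar free variable of block $(k,j)$, and put $Y_j^k=y^{k,j}/(\lambda^kR)$. Define

$$f(p)=\sum_{k,j}\lambda^{2k}(\Psi+W)(\lambda^{-k}p^{k,j})+\rho R^2m\,V(Y).\tag{6.2}$$

Here, $s,d\le m^{L+3}$. By Lemma 2, the block $(k,l)$ of the Hessian of the last term has Euclidean norm at most $C\rho\lambda^{|k-l|}$. Together with Proposition 2, this gives (1.2) with constant $C\rho$.

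*Step 3: the minimizers on the branches.* Fix $\sigma\in\{0,1\}^s$. Let $M^k\in[0,1]^m$ collect the values of $M$ in the blocks $(k,j)$. The function

$$\tfrac12\sum_{k,j}(y^{k,j}-\lambda^kRM_j^k)^2+\rho R^2mV(Y)$$

is strongly convex. Its minimizer satisfies

$$Y^k-M^k=-\rho\lambda^{-2k}\nabla_kV(Y).\tag{6.3}$$

By Lemma 2, $|Y^k-M^k|\le C\rho\le1$.

In block $(k,j)$, consider the state formed by the corresponding part of $\sigma$, the number $RY_j^k$, and $\pi_\nu^\tau=\Phi(q_\nu^\tau)$. Let $\lambda^{-k}p^{k,j}$ be the point of this state. At this point, $\partial W/\partial u=0$ and $\partial W/\partial v=-v$. By (5.5) and (6.3), the derivatives of $f$ in all the free variables vanish. The parts of $Z(p)$ corresponding to the constrained variables are $\lambda^kz_i$. In view of (5.4), $p=\Pi_\sigma Z(p)$. We have thus identified $p(\sigma)$ for every $\sigma$.

All coordinates of $p(\sigma)$ and $Z(p(\sigma))$ are bounded by a fixed power of $N$. Therefore, $\|Z(0)\|\le\exp(Cm)$.

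*Step 4: what a stationary point reveals.* For any point $p$, call the vectors $u_\nu^\tau/(\lambda^k\alpha\sqrt{n_\nu})$, taken from all its blocks $(k,j)$, the *test vectors* of $p$. There are at most $T$ of them.

Let $\hat p$ be an $\varepsilon_0$-M-stationary point, where $\varepsilon_0=\exp(-C_0m)$. Choose the absolute constant $C_0$ so large that $\varepsilon_0\le10^{-3}\beta\lambda^{2n}\min\{\eta,\alpha,R\}$. Take $\sigma$ from assertion (2) of Proposition 1. Then no leaf in any block of $p(\sigma)$ satisfies the pair of inequalities excluded in Proposition 3.

Suppose that no test vector of $p(\sigma)$ is terminal. Proposition 3 then applies to every block. For $b\in\{1/4,3/4\}^m$, we have $|Y^k-b|\le2$, and (6.3) and (5.11) give

$$(\nabla_kV,Y^k-b)=\frac{\lambda^{2k}}\rho\,(Y^k-M^k,\ b-Y^k)\le4\rho\lambda^{2k}.$$

For $\rho\le c_1/4$, Lemma 2 yields $r_1\le1/300$ at $p(\sigma)$.

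Thus, $p(\sigma)$ has a terminal test vector or satisfies $r_1\le1/300$. Its test vectors belong to $K$, and $\|\hat p-p(\sigma)\|\le3\varepsilon_0$. Consequently, $\hat p$ satisfies at least one of the following conditions:

(a) some test vector $q$ has $|q|\le2$ and $2(a_k,q)\ge\beta/2$ for some $k\ge T-2$;

(b) $r_1\le1/100$.

Now replace $\Psi$ by its convolution with a smooth probability density of small support. This preserves the Lipschitz bound, makes $f$ infinitely differentiable, and changes $f'$ by at most $\varepsilon_0/2$ everywhere. Every $(\varepsilon_0/2)$-M-stationary point for the new function is $\varepsilon_0$-M-stationary for the old one, so it satisfies (a) or (b). The new $\Psi$ still does not depend on the hidden parameters.

*Step 5: counting evaluations.* We use the standard argument for chains of random vectors (cf. [8]). Work first with the unconditioned distribution, and fix the internal randomness of the method. Suppose that it makes at most $T/4$ evaluations, and regard its output as one more evaluation point.

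For $j\ge1$, obtain $f_j$ from $f$ by replacing $\theta_k$ by zero for $k>2(j-1)$, and by replacing $\chi_w$ and $\psi_{0,1/100}(r_w)$ by zero for words of rank at least $j$. By Lemmas 1 and 2, $f_j$ depends only on $a_0,\dots,a_{2j}$ and the vectors $b_w$ of rank at most $j$.

Run the method with its $j$th evaluation answered by $f_j$. Its $j$th point is then independent of the vectors $a_k$ with $k>2(j-1)$ and of the vectors $b_w$ of rank at least $j$. Call this point *exceptional* if $r_w\le1/100$ for one of these words, or if $2(a_k,q)\ge\beta/2$ for one of these indices and a test vector with $|q|\le2$. By (6.1), the probability that some point is exceptional is at most $CT^3\exp(-c_2m)$.

If the $j$th point is not exceptional, then $f$ and $f_j$ coincide near it; test vectors with $|q|>2$ do not contribute to $W$. Hence, when no point is exceptional, this run coincides with the true run. Its output then satisfies neither (a) nor (b), because $2(j-1)\le T/2<T-2$ and the word $1$ has rank $2T-2$. Conditioning on (4.1) at most doubles the probability of success, which is therefore at most $\exp(-cm)$.

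Finally, replace $f(p)$ by $S^{-2}f(Sp)$, where $S=\exp(Cm)$ bounds $\|Z(0)\|$. The feasible set is a cone, so this substitution only rescales the stationary points and the tolerance. It preserves (1.2) and gives $\|Z(0)\|\le1$. This completes the proof.

**Corollary 1.** (1) *There is an absolute constant $c>0$ such that, for every fixed $\rho\in(0,1/2]$ and all sufficiently small $\varepsilon$, finding an $\varepsilon$-M-stationary point with probability at least $1/2$ requires $\varepsilon^{-c}$ evaluations in the worst case over smooth $f\in\mathcal F_\rho(s,d)$ with $s,d\le(\log(1/\varepsilon))^{C\rho^{-20}}$.*

(2) *Let $\rho=(\log s)^{-1/21}$ and $d\le s$, with $s$ large. No method finds such a point with probability at least $1/2$, for all smooth $f\in\mathcal F_\rho(s,d)$ and all $\varepsilon\in(0,1)$, using a number of evaluations bounded by a fixed polynomial in $s$ and $\log(1/\varepsilon)$.*

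**Proof.** For (1), apply Theorem 2 with the largest even $m$ such that $\exp(-Cm)\ge\varepsilon$.

For (2), take an even $m$ nearest to $(\log s)^2$. For large $s$, we have $m\ge C\rho^{-21}$ and $m^{C\rho^{-20}}\le s$. Bring the number of constraints up to $s$ by adding variables $x_i$ with separate terms $\frac12\|x_i\|^2$. Theorem 2 then requires $\exp(c\log^2s)$ evaluations, while $\log(1/\varepsilon)=O(\log^2s)$. This completes the proof.

A power of $1/\varepsilon$ is the correct form of the bound in assertion (1). Indeed, let $p^+$ be a feasible point nearest to $p-f'(p)/2$, where $p$ is feasible. Then $f(p^+)\le f(p)-\frac14\|p^+-p\|^2$, and $p^+$ is strongly stationary after a linear perturbation of norm at most $4\|p^+-p\|$. Since $f(0)-\inf f\le1$, the gradient projection method needs $O(\varepsilon^{-2})$ evaluations.

To summarize, weak stationarity and the stationarity delivered by the lifting in [3] cost $O(\log(1/\varepsilon))$ evaluations on the class considered. M-stationarity costs a power of $1/\varepsilon$ at every fixed condition number greater than one, whichever reformulation is used. The lower bound is asymptotic, and its constants are very large. It does not cover quadratic objective functions or the intermediate concept of T-stationarity [19]. The exact position of the threshold between $\mathrm{const}/\log s$ and $(\log s)^{-1/21}$ also remains open.
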